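# Safe Opponent Exploitation in Games That Do Not Restart

Claude

*Autonomous unpublished manuscript*

We consider how much a player can win from a flawed opponent during a single long zero-sum game while protecting the value of that game. Moves may be irreversible, and acting on private information reveals it. We study finite stochastic games with observed states and actions, a known horizon, payoff-relevant private types, and a stationary opponent model. Whenever the game has a limit value, we show that three rules generate exactly the asymptotically achievable pairs of guarantee and profit. For repeated games with incomplete information on both sides, we obtain a formula for the entire limiting tradeoff, given by iterated concave envelopes.

When only the exploiter has a private type and the game has one state, we prove two further results. At priors where the limit value is smooth and strictly curved, we determine exactly which stationary opponents can be exploited at vanishing risk. If the average game also has a unique equilibrium, all of them can. At priors where every disclosure is costly, we construct exact minimax strategies that need no opponent model and earn the optimal limiting profit against every stationary opponent who gives strict gifts.

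Additional Key Words and Phrases: Opponent exploitation, stochastic games, incomplete information

## 1. INTRODUCTION

A player facing a weak opponent would like to profit from the weakness without becoming vulnerable if it turns out to be feigned. Ganzfried and Sandholm [2015] showed how to do this in repeated zero-sum games. Certain mistakes of the opponent are *gifts*, and a player who risks only the expected gifts received so far still guarantees the value.

That accounting relies on the game restarting, so that a gamble in one hand leaves the next hand unchanged. Many contests have no restarts. A player who gives up a position may never recover it, and a defender who acts on a secret has disclosed it for good. Ganzfried and Sandholm showed by example, in their Section 8.3, that a gift can be spent within one play of a game. They did not determine how much can be earned that way. This paper addresses that question:

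> **How much can be won from a flawed opponent during one long game, in which moves and disclosures cannot be taken back, without giving up the value of the game?**

We first characterize what is asymptotically achievable against a stationary opponent model in any finite stochastic game with private types that has a limit value (Theorem 5.5). Three operations suffice. We can fall back on cautious play, make a single move while redistributing our obligations, or collect payoffs in a stationary loop that reveals nothing. For a given accuracy, the number of operations does not grow with the horizon.

We then solve the problem for repeated games with incomplete information on both sides (Theorem 6.3). The answer is shortest when only we have a secret. Let $p$ be the opponent's belief, $c(p)$ the limit value, and $b(p)$ our best payoff against the model if we ignore the secret. Write cav for the concave envelope, and set

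$$f_0=\operatorname{cav}b,\qquad f_m=\operatorname{cav}\min\{(1+m\delta)\,b,\ f_{m-1}+\delta c\}. \tag{1}$$

The best payoff per round at vanishing risk is within $\delta$ of $\lim_m\,[f_m(p)-m\delta c(p)]$.

The formula shows that a secret changes both the price of safety and the meaning of a gift. In the standard example of Aumann and Maschler [1995], the limit value is $1/4$, and a best response to a uniformly random opponent earns $1/2$. We show that vanishing risk earns exactly $3/8$. This happens although the opponent is playing the equilibrium of the average game. A small disclosure turns his strategy into a mistake, and the proceeds pay for a larger disclosure. Theorem 7.2 characterizes this effect at priors where $c$ is smooth and strictly curved. Theorem 8.2 removes the risk altogether, and also the need to know the model, when every disclosure is costly and the opponent gives a strict gift.

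Most guarantees for safe exploitation concern games that restart [McCracken and Bowling 2004; Müller et al. 2025; Li and Huang 2026; Guo 2026]. Subgame-solving methods use gifts or opponent models within a hand [Brown and Sandholm 2017; Liu et al. 2022], but do not identify a limiting optimal profit. Bruyère et al. [2017] optimize against a stochastic model under a guarantee on every play, in turn-based games of perfect information. For a fixed horizon our problem is a linear program of exponential size, whose Lagrangian is the restricted Nash response of Johanson et al. [2007]. We know of no earlier formula for its limit when private information persists.

Several of our tools are classical. Vector guarantees go back to Blackwell [1956] and the dual game of De Meyer [1996]. Generating payoff sets from continuation promises follows Aumann and Hart [1986] and Abreu et al. [1990]. Our functional conditions resemble those of Mertens and Zamir [1971], and our treatment of several models adapts the learning argument of Fudenberg and Levine [1992]. Zhao et al. [2021] study gradual disclosure, with beliefs and promises as state variables, in a principal-agent problem.

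Section 2 discusses scope, Section 3 gives background, and Section 4 defines safety. Sections 5 and 6 prove the characterization and the formula. Section 7 characterizes gifts, and Section 8 presents the exactly safe algorithm. Section 9 solves the example, and Section 10 concludes.

## 2. SCOPE AND GENERALITY OF THE RESULTS

### 2.1. Opponent models

Stationarity is assumed only of the opponent we hope to exploit. Our guarantees hold against all opponents, including those who imitate the model and later turn on us. A finite prior over stationary models is covered by duplicating the opponent's types. In Section 5, a model with finite public memory is covered by adding the memory to the state.

### 2.2. Vanishing risk and exact safety

Sections 5–7 let the horizon grow at a fixed risk per round. "Vanishing risk" means that this risk is then sent to zero. Section 8 uses the exact notion of Ganzfried and Sandholm, which requires a minimax strategy of the finite game. Our strategies may depend on the horizon throughout.

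## 3. GAME THEORY BACKGROUND

### 3.1. Stochastic games with private types

There are finite sets of states $S$, actions $I,J$, and types $K,L$. Our type $k$ and the opponent's type $l$ are drawn independently from $p$ and $q$. Each player learns only his own type, which never changes.

In state $s$ the players simultaneously choose $i$ and $j$. The opponent pays us $A^{kl}(s,i,j)\in[0,1]$, and the next state is drawn from $Q(\cdot\mid s,i,j)$. States and actions are public, and payoffs are not announced. A *model* assigns a stationary strategy $y^l:S\to\Delta(J)$ to each type $l$.

Let $A^p(s,i,j)\in[0,1]^L$ be the vector with coordinates $\sum_kp_kA^{kl}(s,i,j)$. We extend $A$ and $Q$ linearly to mixed actions. Vector inequalities are coordinatewise, a scalar added to a vector is added to each coordinate, and $\|\cdot\|$ is the $\ell_1$ norm.

Consider a strategy $\sigma$ of ours for $T$ rounds starting from $(s,p)$. Its *guarantee* $z_l(\sigma)$ is the least expected average payoff that type $l$ can hold it to. Its *profit* $w_l(\sigma)$ is its expected average payoff when type $l$ plays $y^l$. Both are 1-Lipschitz in $p$. For $\lambda\in\mathbb R^L_+$, put

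$$v_T(s,p,\lambda)=\max_\sigma\ \lambda\cdot z(\sigma).$$

The value of the game is $v_T(s,p,q)$.

The triples $(p,z,w)$ such that some $\sigma$ has $z(\sigma)\ge z$ and $w(\sigma)\ge w$ at $p$ form a closed convex set. Convexity is the splitting construction of Aumann and Maschler [1995]: choose among strategies by a type-dependent lottery with the required posteriors. Hence $v_T$ is concave in $p$ and sublinear in $\lambda$. By separation, a vector $z$ can be guaranteed exactly when $\lambda\cdot z\le v_T(s,p,\lambda)$ for all $\lambda\ge0$.

### 3.2. Limit values

The game *has a limit value* if $v_T$ converges pointwise to a function $v$. By Lipschitz continuity, convergence is then uniform on $\|\lambda\|\le1$. With the supremum taken over that domain,

$$\rho_n:=\max_{m\le n}\ \frac mn\sup|v_m-v|\ \longrightarrow\ 0.$$

A limit value exists in games without private types [Bewley and Kohlberg 1976], in absorbing games with private types [Ziliotto 2021], and in games with one state [Mertens and Zamir 1971].

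In one-state games we omit $s$. Let $u(p,\lambda)$ be the value of the matrix game $\lambda\cdot A^p$. Mertens and Zamir showed that

$$v=\operatorname{cav}\min\{u,v\}, \tag{2}$$

where cav always acts on $p$.

Call a one-state game *one-sided* if $|L|=1$. We then call $A^p$ the *average game* and write $u(p)=u(p,1)$, $v_T(p)=v_T(p,1)$ and $c(p)=v(p,1)$. It is known that $c=\operatorname{cav}u$ and $v_T\ge c$. Moreover, for each $T$ we have a minimax strategy that ignores the opponent's actions [Aumann and Maschler 1995; Sorin 2002, Chapter 3].

Finally, a submartingale $X_t$ with values in $[0,1]$ satisfies $\sum_tE(X_{t+1}-X_t)^2\le1$. Therefore

$$\sum_{t<n}E|X_{t+1}-X_t|\le\sqrt n. \tag{3}$$

## 4. SAFETY

*Definition 4.1.* A strategy is *$\epsilon$-safe* if $q\cdot z(\sigma)\ge v_T(s,p,q)-\epsilon$. The *frontier* $F_T(\epsilon)$ is the largest value of $q\cdot w(\sigma)$ among $\epsilon$-safe strategies. A maximizer is an *$\epsilon$-safe best response*.

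Let $V_T(s,p,\lambda)=\max_\sigma[q\cdot w(\sigma)+\lambda\cdot z(\sigma)]$. For $\epsilon>0$, convex duality gives

$$F_T(\epsilon)=\min_{0\le\alpha\le1/\epsilon}\ \big[V_T(s,p,\alpha q)-\alpha\,(v_T(s,p,q)-\epsilon)\big]. \tag{4}$$

The range of $\alpha$ can be restricted in this way because the bracket is at least $\alpha\epsilon$, and is at most 1 at $\alpha=0$.

### 4.1. A game in which exploitation gives away a secret

Consider the one-sided game with two equally likely types and payoff matrices

$$A^1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad A^2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

If $p$ denotes the probability of type 1, then $c(p)=u(p)=p(1-p)$. Let the model be $y=(1/2,1/2)$.

Every strategy that ignores our type earns exactly $1/4$ against $y$, so waiting accumulates no gifts. Playing the row that matches our type earns $1/2$. However, an attentive opponent then learns our type and holds us to zero in every later round. Section 9 finds the optimal compromise.

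## 5. A FULL CHARACTERIZATION OF SAFE PROFITS IN STOCHASTIC GAMES

Throughout this section the game has a limit value.

### 5.1. Three rules

*Definition 5.1.* A *claim* is a tuple $(s,p,\theta,z,w)$ with $\theta\in[0,1]$ and $z,w\in\mathbb R^L$. It is *achievable* if, for every $\eta>0$ and all large $T$, some strategy for $\lceil\theta T\rceil$ rounds from $(s,p)$ has total guarantee at least $T(z-\eta)$ and total profit at least $T(w-\eta)$. Let $\Omega(s,p)$ be the set of pairs $(z,w)$ achievable with $\theta=1$.

Achievable claims form a closed set, which is convex in $(p,z,w)$. Achievability is preserved by lowering $z$ or $w$, and by rescaling $(\theta,z,w)$.

*Definition 5.2.* A *loop* consists of a type $l_0$, a set $C\subseteq S$, and mixed actions $x(r)\in\Delta(I)$ for $r\in C$, such that $C$ is a recurrent class under $(x,y^{l_0})$. Its *yield* at $p$ is the stationary average $a\in[0,1]^L$ of $A^p$. Type $l$ *fits* the loop if $y^l=y^{l_0}$ on $C$. The loop *covers* $(\theta,z)$ at $p$ if

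$$\lambda\cdot z\le\theta\sum_{r'}Q(r'\mid r,x(r),j)\,v(r',p,\lambda)\qquad\text{for all }r\in C,\ j\in J,\ \lambda\ge0.$$

Covering means that we can still honor the promise $z$ whatever the opponent does during the loop. A claim is *derivable* if it follows from finitely many applications of the following rules.

**Secure.** If $\lambda\cdot z\le\theta v(s,p,\lambda)$ for all $\lambda\ge0$, derive $(s,p,\theta,z,0)$.

**Move.** Take a type-dependent mixed action, with average $\bar x$ and posterior $p_i$ after action $i$. Put $P_j(i,s')=\bar x(i)Q(s'\mid s,i,j)$. From claims $(s',p_i,\theta,z^{ijs'},w^{ijs'})$, one for each triple with $P_j(i,s')>0$, derive $(s,p,\theta,z,w)$ whenever

$$z\le\sum_{i,s'}P_j(i,s')z^{ijs'}\ \text{ for every }j,\qquad w_l=\sum_{j,i,s'}y^l(j\mid s)P_j(i,s')w_l^{ijs'}\ \text{ for every }l.$$

**Harvest.** Take $0<\tau\le\theta$ and a loop through $s$, with yield $a$, that covers both $(\theta,z)$ and $(\theta-\tau,z-\tau a)$ at $p$. From $(s,p,\theta-\tau,z-\tau a,w')$ derive $(s,p,\theta,z,w)$. Here $w_l=\tau a_l+w'_l$ if $l$ fits the loop, and $w_l=0$ otherwise.

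### 5.2. The rules are sound

LEMMA 5.3. *Each rule, applied to achievable claims, produces an achievable claim.*

PROOF. Secure follows from separation and the uniform convergence of $v_T$. For Move, play the given mixed action and continue with the strategy for the claim reached. The extra round changes totals by at most one.

For Harvest, fix $\eta>0$. We describe a strategy that uses at most $\lceil(\theta+2\eta)T\rceil$ rounds when $T$ is large. Truncating it to the required length costs at most $2\eta T+1$.

Let $Y_m$ be the sum of the vectors $A^p(s_t,i_t,j_t)$ over the first $m$ rounds. Say that play is *on schedule* if $Y_m\ge ma-\eta T$ and $m\le(\tau+\eta)T$. After $m$ rounds, act as follows.

- If play is on schedule, $m\ge\tau T$, and the state is $s$, switch to the strategy for the premise.
- Otherwise play $x(r)$ at the current state $r$. Raise an alarm if play was off schedule or if the opponent's action $j$ has $y^{l_0}(j\mid r)=0$.

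Until an alarm or a switch, the state stays in $C$, nothing about $k$ is revealed, and $Y_m\ge ma-\eta T-1$.

At an alarm put $t=\min\{m/T,\tau\}$ and $n=\lceil(\theta-t)T\rceil$. By interpolation, the loop covers $(\theta-t,z-ta)$. So for large $T$, uniformly in $m$,

$$T\lambda\cdot(z-ta-\eta)\le\sum_{r'}Q(r'\mid r,x(r),j)\,n\,v_n(r',p,\lambda)\qquad\text{for all }\lambda\ge0.$$

The right side is the support function of the weighted sum of the sets of total guarantees from the states $r'$. This sum is closed, convex, and closed under lowering coordinates. Hence there are continuation strategies, one for each $r'$, whose total guarantees average at least $T(z-ta-\eta)$. We use them.

The alarm depends only on the past and on $j$, so the next state has exactly the displayed distribution. Since $ma\ge Tta$, the payoff already earned plus the expected continuation is at least $T(z-2\eta)-1$. The same bound holds at a switch. This proves the guarantee.

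If type $l$ fits the loop and plays $y^l$, the ergodic theorem for finite Markov chains shows that the switch precedes any alarm with probability tending to one. The total profit is then at least $T(\tau a_l+w_l'-2\eta)-o(T)$. For the other types it is at least zero. □

### 5.3. The rules are complete

We now convert an arbitrary strategy into a derivation. Its rounds become applications of Move, which earn nothing, and we recover their payoffs by inserting loops. The difficulty is to find loops that are exactly recurrent and that cover the current promise.

LEMMA 5.4. *Fix $\epsilon\in(0,1/2)$. For all large $n$ and every $n$-round strategy $\sigma$ from $(s,p)$, some claim $(s,p,1,z(\sigma)-7\epsilon,w)$ with $w\ge w(\sigma)-5\epsilon$ is derivable.*

PROOF. *Step 1: a finite library.* For a distribution $\omega$ on $S\times I$, write $\omega(r)$ for its state marginal. Its *$l$-defect* is

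$$\sum_{r'}\Big|\omega(r')-\sum_{r,i}\omega(r,i)Q(r'\mid r,i,y^l(r))\Big|.$$

For a distribution $\nu$, let $\nu_{\min}$ be its smallest positive state marginal. The distributions of zero $l$-defect form a compact set. Cover it by finitely many open balls, each centered at a member $\nu$ of the set and of radius $\epsilon\nu_{\min}$. Call the centers the *library* of type $l$.

By compactness there is $\beta>0$ such that, for every $l$, these balls contain all distributions of $l$-defect below $\beta$. Fix an integer $B>4/\beta$ and put $\kappa=\epsilon/|L|$. From now on $o(1)$ refers to $n\to\infty$ with these choices fixed, uniformly in $\sigma$ and in the history.

*Step 2: most blocks are quiet.* Number the rounds from 0, and let $h_t$ be the public history before round $t$. Let $p_t$ be the posterior on $k$ under $\sigma$; note that $p_{t+1}$ depends only on $(h_t,i_t)$. Put $e_t=A^{p_{t+1}}(s_t,i_t,j_t)$. Let $\zeta_t$ be $1/n$ times the total guarantee of the continuation of $\sigma$ from $h_t$.

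Each opposing type can play any $j$ and then respond optimally, so

$$\zeta_t\le E[e_t/n+\zeta_{t+1}\mid h_t,\ j_t=j]\qquad\text{for every }j. \tag{5}$$

Let $P$ be the law of play when $l$ is uniform on $L$ and the opponent follows $y^l$. Let $P_l$ be the law given $l$, and let $\pi_t$ be the posterior on $l$.

Under $P$, the processes $p_t$ and $\pi_t$ are martingales. By (5), each coordinate of $\zeta_t+\frac1n\sum_{m<t}e_m$ is a submartingale with values in $[0,1]$. By (3), the expected total variation of $(p_t,\pi_t,\zeta_t)$ is therefore $O(\sqrt n)$.

Divide time into blocks of length $B$. A complete block starting at $h_t$ is *quiet* if the expected variation of this triple within the block, given $h_t$, is at most $n^{-1/4}$. The expected fraction of blocks that are not quiet is $o(1)$.

*Step 3: loops for a quiet block.* Condition on the start $h_t$ of a quiet block, and put

$$\omega(r,i)=\frac1B\sum_{m=t}^{t+B-1}P(s_m=r,\ i_m=i\mid h_t).$$

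Call $l$ *live* if $\pi_t(l)\ge\kappa$, and fix a live type $l_0$. Let $\bar y_m=\sum_l\pi_m(l)y^l(s_m)$. Bayes' rule gives

$$\pi_m(l)\,\|y^l(s_m)-\bar y_m\|=E\big[\,|\pi_{m+1}(l)-\pi_m(l)|\ \big|\ h_m\big].$$

Since the block is quiet, every live type satisfies $E[\|y^l(s_m)-\bar y_m\|\mid h_t]=o(1)$ throughout the block.

It follows that the $l_0$-defect of $\omega$ is at most $2/B+o(1)<\beta$. Choose $\nu$ in the library of $l_0$ with $\|\omega-\nu\|<\epsilon\nu_{\min}$. Put $x(r)=\nu(r,\cdot)/\nu(r)$ wherever $\nu(r)>0$. Because $\nu$ is invariant, these states split into recurrent classes, each of which is a loop.

Every live type $l$ fits these loops. Indeed, $\sum_r\omega(r)\|y^l(r)-y^{l_0}(r)\|=o(1)$, while $\omega(r)\ge\nu_{\min}/2$ on the loops. The libraries and the set of models are finite, so for large $n$ this forces $y^l=y^{l_0}$ on the loops.

Next fix a state $r$ with $\nu(r)>0$, an action $j$, and $\lambda\ge0$ with $\|\lambda\|=1$. For each round $m$ of the block, (5) gives

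$$\lambda\cdot\zeta_m\le\frac1n+\rho_n+\Big(1-\frac tn\Big)E\Big[\sum_{r'}Q(r'\mid s_m,i_m,j)\,v(r',p_{m+1},\lambda)\ \Big|\ h_m\Big].$$

Multiply by the indicator of $s_m=r$, take expectations, and average over the block. Replacing $\zeta_m$ and $p_{m+1}$ by $\zeta_t$ and $p_t$ costs $o(1)$, so

$$\sum_i\omega(r,i)\Big[\lambda\cdot\zeta_t-\Big(1-\frac tn\Big)\sum_{r'}Q(r'\mid r,i,j)\,v(r',p_t,\lambda)\Big]\le o(1).$$

The bracket lies in $[-1,1]$. Replace $\omega$ by $\nu$ and divide by $\nu(r)$ to obtain

$$\lambda\cdot\zeta_t\le\Big(1-\frac tn\Big)\sum_{r'}Q(r'\mid r,x(r),j)\,v(r',p_t,\lambda)+\epsilon+o(1). \tag{6}$$

*Step 4: the loops recover the payoffs.* Call round $m$ of a quiet block a *harvest round* if $\nu(s_m)>0$ and $\|p_m-p_t\|+\|\zeta_m-\zeta_t\|\le\epsilon$. The second condition fails with conditional probability $o(1)$. In a harvest round, let $a_m$ be the yield at $p_m$ of the loop through $s_m$. In all other rounds, let $a_m=0$. Define

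$$D_m=\frac1n\sum_{m'<m}(e_{m'}-a_{m'}).$$

In a quiet block, the conditional expectations of the block averages of $e_m$ and of $a_m$ are both within $\epsilon+o(1)$, in each coordinate, of

$$\sum_{r,i}\nu(r,i)A^{p_t}(r,i,y^{l_0}(r)).$$

For $a_m$, this uses the fact that the restriction of $\nu$ to a recurrent class is proportional to the stationary distribution of that class.

Hence the conditional means of the block increments of $D$ have sup norms summing to at most $2\epsilon+o(1)$, plus the fraction of rounds outside quiet blocks. The centered block increments form a martingale of variance $O(B/n)$, and $D$ moves by at most $B/n$ within a block. By Doob's inequality,

$$P\big(\max_m\|D_m\|_\infty>3\epsilon\big)=o(1). \tag{7}$$

The same holds under each $P_l$, since $P_l\le|L|P$.

*Step 5: the derivation.* Attach to $h_m$ the promise $z_m=\zeta_m+D_m-7\epsilon$. Attach also the time $\theta_m$, equal to one minus $1/n$ times the number of earlier harvest rounds. Thus $\theta_m\ge1-m/n$.

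Cut the tree of histories as soon as $m=n$, or $\|D_m\|_\infty>3\epsilon$, or the opponent has taken an action of $P$-probability zero. We derive a claim $(s_m,p_m,\theta_m,z_m,\cdot)$ at each node, working backward from the leaves.

At a leaf, $z_m\le\zeta_m-4\epsilon+1/n$. Also $\lambda\cdot\zeta_m\le(1-m/n)v(s_m,p_m,\lambda)+\rho_n$ for $\|\lambda\|=1$. So Secure applies.

At an inner node, (5) shows that Move, with the mixed actions of $\sigma$, derives the promise $z_m-a_m/n$ from the children. If $m$ is not a harvest round, this is the required claim. Otherwise we apply Harvest with $\tau=1/n$. To justify it, combine (6) with the definition of a harvest round, with $z_m\le\zeta_m-4\epsilon$, and with $\theta_m-1/n\ge1-(t+B)/n$. For large $n$ this gives

$$\lambda\cdot z_m\le\Big(\theta_m-\frac1n\Big)\sum_{r'}Q(r'\mid r,x(r),j)\,v(r',p_m,\lambda)$$

for all $r$ in the loop, all $j$, and all $\lambda\ge0$. Since $a_m\ge0$ and $v\ge0$, both covering conditions follow.

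At the root the promise is $z(\sigma)-7\epsilon$. The derived profit $w_l$ is the $P_l$-expectation of $\frac1n\sum_ma_{m,l}$, summed until a leaf or a loop that $l$ does not fit.

By stopping at the first time that $\pi_m(l)<\kappa$, we see that such a time occurs with $P_l$-probability at most $|L|\kappa=\epsilon$. Outside this event and the event in (7), the sum runs over all rounds and is at least $\frac1n\sum_me_{m,l}-3\epsilon$. Therefore $w_l\ge w_l(\sigma)-4\epsilon-o(1)$. □

THEOREM 5.5. *Suppose the game has a limit value, and fix a stationary model.*

(1) *A pair $(z,w)$ lies in $\Omega(s,p)$ if and only if, for every $\eta>0$, some derivable claim $(s,p,1,z',w')$ has $z'\ge z-\eta$ and $w'\ge w-\eta$.*

(2) *For any strategies $\sigma_T$, every limit point of $(z(\sigma_T),w(\sigma_T))$ lies in $\Omega(s,p)$.*

(3) *Let $V(s,p,\lambda)=\max_{(z,w)\in\Omega(s,p)}[q\cdot w+\lambda\cdot z]$. For every $\epsilon>0$, $F_T(\epsilon)$ converges to*

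$$F(\epsilon)=\min_{0\le\alpha\le1/\epsilon}\ \big[V(s,p,\alpha q)-\alpha\,(v(s,p,q)-\epsilon)\big]. \tag{8}$$

PROOF. Derivable claims are achievable by Lemma 5.3. Together with Lemma 5.4 and the closedness of $\Omega$, this gives the first two parts. Hence $V_T\to V$. The convergence is uniform for bounded $\lambda$ by Lipschitz continuity, so we may pass to the limit in (4). □

We write $F^*=\lim_{\epsilon\downarrow0}F(\epsilon)$ for the profit at vanishing risk.

## 6. A FORMULA FOR REPEATED GAMES WITH PRIVATE TYPES

Now let the game have one state, with private types on both sides. Suppose first that all types have the same model $y$. We allow $q$ to be any nonnegative weight vector in the definition of $V$. Put

$$U(p,\lambda)=\max_i\ (q+\lambda)\cdot A^p(i,y).$$

For $\delta>0$, define $V^\delta$ by induction on $\lfloor\|\lambda\|/\delta\rfloor$. If $\|\lambda\|<\delta$, set $V^\delta=\operatorname{cav}U$. Otherwise set

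$$V^\delta=\operatorname{cav}\min\{U,R\},\qquad R(p,\lambda)=\inf_{0\le\mu\le\lambda,\ \|\mu\|=\delta}\big[V^\delta(p,\lambda-\mu)+v(p,\mu)\big]. \tag{9}$$

One can think of $\lambda$ as the weight of expert opponents who are imitating the model. The term $U$ is our payoff while they keep imitating. The term $R$ is our payoff if a portion $\mu$ of them begins to play well.

We will use three conditions on a function $W(p,\lambda)$.

(a) $W(p,\lambda)\le W(p,\lambda-\mu)+v(p,\mu)$ whenever $0\le\mu\le\lambda$.

(b) For each $(p,\lambda)$, some such $\mu$ gives equality in (a) and satisfies $W(p,\lambda-\mu)\ge U(p,\lambda-\mu)$.

(c) $W\le\operatorname{cav}\min\{U,W\}$.

LEMMA 6.1. *If $W$ is concave in $p$ and satisfies* (a) *and* (b)*, then $W\ge V^\delta-\delta$. If it also satisfies* (c)*, then $W\le V^\delta$.*

PROOF. We use induction on $\lfloor\|\lambda\|/\delta\rfloor$ and suppress $p$. Take $\mu$ from (b). If $\|\mu\|<\delta$, then

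$$U(\lambda)\le U(\lambda-\mu)+\delta\le W(\lambda-\mu)+\delta\le W(\lambda)+\delta.$$

Otherwise let $\mu'=\delta\mu/\|\mu\|$. Homogeneity of $v$, condition (a), and the induction hypothesis give

$$W(\lambda)=v(\mu')+v(\mu-\mu')+W(\lambda-\mu)\ge v(\mu')+W(\lambda-\mu')\ge R(\lambda)-\delta.$$

So $W+\delta$ is a concave majorant of the function whose envelope defines $V^\delta$. This proves the first statement.

For the second, (c) gives $W\le\operatorname{cav}U$, which is the base case. When $\|\lambda\|\ge\delta$, induction and (a) give $W\le R$, and then (c) gives $W\le V^\delta$. □

LEMMA 6.2. *The function $V$ is concave in $p$ and satisfies* (a) *and* (b).

PROOF. Concavity follows from the convexity of the set of achievable claims. Condition (a) holds because $\mu\cdot z\le v(p,\mu)$ on $\Omega(p)$.

For (b), fix $\tau\in(0,1)$. Choose $x\in\Delta(I)$ and two points $(z',w')$ and $(z'',0)$ of the compact convex set $\Omega(p)\cap[0,1]^{2|L|}$. Put $a=A^p(x,y)$ and

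$$z=\min\{z'',\ \tau a+(1-\tau)z'\},\qquad w=\tau a+(1-\tau)w',$$

with the minimum taken coordinatewise. The loop $x$ covers $(1,z)$ and $(1-\tau,z-\tau a)$, so Harvest gives $(z,w)\in\Omega(p)$. Moreover,

$$\lambda\cdot z=\min_{0\le\mu\le\lambda}\big[\mu\cdot z''+(\lambda-\mu)\cdot(\tau a+(1-\tau)z')\big].$$

Maximize over our choices and apply the minimax theorem. For some $\mu_\tau$ between $0$ and $\lambda$,

$$V(\lambda)\ge v(\mu_\tau)+\tau U(\lambda-\mu_\tau)+(1-\tau)V(\lambda-\mu_\tau).$$

Comparison with (a) gives $V(\lambda-\mu_\tau)\ge U(\lambda-\mu_\tau)$. Any limit point of $\mu_\tau$ as $\tau\to0$ satisfies (b). □

THEOREM 6.3. *In a one-state game in which all types have model $y$,*

$$V\le V^\delta\le V+\delta\qquad\text{for every }\delta>0.$$

*For a general stationary model, let $V_y$ be the function obtained from the common model $y$ and the weights $q^y_l=q_l\mathbf 1[y^l=y]$. Then*

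$$V(p,\lambda)=\min\Big\{\sum_yV_y(p,\lambda^y):\ \lambda^y\ge0,\ \sum_y\lambda^y=\lambda\Big\},$$

*where $y$ ranges over the distinct strategies in the model. In both cases* (8) *gives the limiting frontier.*

PROOF. Lemmas 6.1 and 6.2 give $V^\delta\le V+\delta$. For the other bound, Theorem 5.5 reduces us to showing that every derivable claim satisfies

$$q\cdot w+\lambda\cdot z\le\theta V^\delta(p,\lambda)\qquad\text{for all }\lambda\ge0. \tag{10}$$

For Secure we need $v\le V^\delta$. This follows by induction from (2), because $u\le U$ and, by subadditivity of $v$, $v\le R$. Move preserves (10), as we see by averaging over $j\sim y$ and using concavity in $p$.

For Harvest we use a further induction on $\lfloor\|\lambda\|/\delta\rfloor$. The premise gives

$$q\cdot w+\lambda\cdot z\le\tau U(p,\lambda)+(\theta-\tau)V^\delta(p,\lambda).$$

This suffices if $U\le V^\delta$ at $(p,\lambda)$, which includes the base case. Otherwise (9) forces $R\le V^\delta$ at $(p,\lambda)$. For each $\mu$ in (9), add (10) at $\lambda-\mu$ to the covering inequality $\mu\cdot z\le\theta v(p,\mu)$. Taking the infimum gives $q\cdot w+\lambda\cdot z\le\theta R\le\theta V^\delta$.

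For a general model, the upper bound follows from $q\cdot w+\lambda\cdot z=\sum_y(q^y\cdot w+\lambda^y\cdot z)$. Conversely, choose for each $y$ a pair $(z^y,w^y)\in[0,1]^{2|L|}$ achievable for the common model $y$. Play a fixed action for $\lceil\sqrt T\rceil$ rounds, and then follow the strategy for the $y$ nearest to the observed frequencies. This achieves the guarantee $\min_yz^y$ and the weighted profit $\sum_yq^y\cdot w^y$. The quantity $\lambda\cdot\min_yz^y$ is the minimum of $\sum_y\lambda^y\cdot z^y$ over decompositions of $\lambda$, so the minimax theorem completes the proof. □

In a one-sided game, let $b(p)=\max_iA^p(i,y)$. Then $V^\delta(\cdot,m\delta)$ is the function $f_m$ of (1). Both $V(p,\alpha)-\alpha c(p)$ and $f_m(p)-m\delta c(p)$ are nonincreasing, and by (8) the former tends to $F^*$. Thus

$$F^*(p,y)\ \le\ \lim_{m\to\infty}\,[f_m(p)-m\delta c(p)]\ \le\ F^*(p,y)+\delta. \tag{11}$$

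With no secret, this gives $F^*=b$: vanishing risk buys a full best response, as in McCracken and Bowling [2004].

## 7. CHARACTERIZING GIFTS WHEN WE HOLD A SECRET

From now on the game is one-sided. Call $p$ *guarded* if $Ec(p')<c(p)$ for every nonconstant random belief $p'$ with mean $p$. In words, every disclosure is costly. Since $c=\operatorname{cav}u$, a guarded prior has $c(p)=u(p)$.

Call $p$ *regular* if $|K|\ge2$, $p$ is interior, and $c$ is twice continuously differentiable near $p$ with negative definite Hessian along the simplex. A regular prior and all priors near it are guarded.

An unrestricted best response earns $\operatorname{cav}b(p)=\sum_kp_k\max_iA^k(i,y)$. At a guarded prior, safety has a positive price per round exactly when the secret is useful against the model.

PROPOSITION 7.1. *At a guarded prior, $F^*(p,y)=\operatorname{cav}b(p)$ if and only if $b(p)=\operatorname{cav}b(p)$.*

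PROOF. We have $b(p)\ge u(p)=c(p)$. So Harvest, with a best reply to $y$, $\tau=1$ and $z=c(p)$, gives $F^*\ge b(p)$. This proves one direction.

If $F^*=\operatorname{cav}b(p)$, then $f_1(p)\ge\operatorname{cav}b(p)+\delta c(p)$. Since $p$ is guarded, the random belief attaining the envelope in $f_1(p)$ must be constant. Hence $(1+\delta)b(p)\ge\operatorname{cav}b(p)$. Let $\delta\to0$. □

We next determine when any profit above the value is possible. The second case below has no counterpart in games without secrets.

THEOREM 7.2. *In a one-sided game with a regular prior $p$, we have $F^*(p,y)>c(p)$ if and only if at least one of the following holds:*

(i) *$y$ is not a minimax strategy of the average game;*

(ii) *there are best replies $i,i'$ to $y$ in the average game, and a type $k$, with $A^k(i,y)\ne A^k(i',y)$.*

*If the average game also has a unique equilibrium, then $F^*(p,y)>c(p)$ for every $y$.*

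PROOF. In case (i), $F^*\ge b(p)>c(p)$. So assume that $b(p)=c(p)$, and let $\ell$ be the affine function tangent to $c$ at $p$. The function $b$ is convex and is at least $u=c$ near $p$. Hence $b\ge\ell$ everywhere. Condition (ii) fails exactly when $b=\ell$ near $p$.

*Suppose (ii) fails.* The function $H=\ell-c$ is nonnegative and is bounded away from zero outside each neighborhood of $p$. So $b-\ell\le CH$ for some $C>0$. Take $\delta=1$ and put $g_m=\max[f_m-(1+m)\ell]$, where the maximum is over beliefs. By (1),

$$g_m\le\max\ \min\{(1+m)CH,\ g_{m-1}-H\}\le\frac{(1+m)C}{(1+m)C+1}\,g_{m-1}.$$

The product of these factors tends to zero. By (11), $F^*\le c(p)+g_m$ for all $m$, so $F^*\le c(p)$.

*Suppose (ii) holds.* There are a direction $d$ and constants $\kappa,C>0$ such that the beliefs $p_\xi=p+\xi d$ satisfy

$$c(p_\xi)\ge\ell(p_\xi)-C\xi^2\quad(|\xi|\le1),\qquad b(p_\xi)\ge\ell(p_\xi)+\kappa\xi\quad(0\le\xi\le1).$$

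Write $[\xi,\theta,z,w]$ for the claim $(p_\xi,\ \theta,\ \theta\ell(p_\xi)+z,\ \theta\ell(p_\xi)+w)$. For a small $\xi_0>0$, put

$$\xi_m=2^{-m}\xi_0,\qquad\tau_m=5C\sqrt{\xi_m}/\kappa,\qquad\theta_0=\tfrac12,\qquad\theta_m=\theta_{m-1}+\tau_m.$$

We take $\xi_0$ small enough that every $\theta_m$ is at most 1. We show by induction that $[\xi_m,\theta_m,-C\xi_m^2,w_m]$ is achievable, where

$$w_0=\frac{\kappa\xi_0}2,\qquad w_m=(1-r_m)w_{m-1}-r_mC\xi_m,\qquad r_m=\frac{\xi_m}{2\xi_m+\sqrt{\xi_m}}\le\sqrt{\xi_m}.$$

For $m=0$, harvest with a best reply for the whole time.

For the inductive step, minimax play achieves $[-\sqrt{\xi_m},\theta_{m-1},-C\xi_m,-C\xi_m]$. Mix this claim, with weight $r_m$, with the claim for $m-1$. The mean position is $\xi_m$, and the mean promise is at least $-4C\xi_m^2-C\xi_m^{3/2}$. So $[\xi_m,\theta_{m-1},-5C\xi_m^{3/2},w_m]$ is achievable.

Precede this claim by harvesting with a best reply for time $\tau_m$. The harvest yields at least $\kappa\xi_m\tau_m=5C\xi_m^{3/2}$ above $\ell$, which is enough to support the promise $-C\xi_m^2$. That promise is covered because $c(p_{\xi_m})\ge\ell(p_{\xi_m})-C\xi_m^2$. The promise after the harvest is covered because it is achievable. This completes the induction.

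Uniformly in $m$, we have $w_m\ge\kappa\xi_0/2-O(\xi_0^{3/2})$, which is positive for small $\xi_0$. Let $m\to\infty$ and rescale time. By closedness, $\Omega(p)$ contains a pair $(c(p),w)$ with $w>c(p)$.

Finally, suppose the average game has a unique equilibrium. Then nearby matrix games have unique equilibria with the same supports [Bohnenblust et al. 1950]. Suppose (i) and (ii) both fail, and let $x'$ be our equilibrium strategy at a nearby belief $p'$. It makes the opponent indifferent on the support of $y$, and it uses only rows that are best replies to $y$ at $p$. Hence $u(p')=A^{p'}(x',y)=\ell(p')$, which contradicts regularity. □

## 8. AN EXACTLY SAFE ALGORITHM THAT NEEDS NO MODEL

Exact safety requires a gift even when there is no secret [Ganzfried and Sandholm 2015, Proposition 5.3]. Let $X^*$ be our set of minimax strategies in the average game. Call $y$ a *strict gift* if

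$$g(y):=\min_{x\in X^*}A^p(x,y)-u(p)>0.$$

When $X^*$ is a singleton, this is their definition of a gift, applied to the average game.

We first make a strategy tolerant of errors in the model. Given an $n$-round strategy $\sigma$, a mixed action $\hat y$, and $\eta>0$, define $\sigma[\hat y,\eta]$ as follows. Run $\sigma$, but show it independent samples $\hat\jmath_t\sim\hat y$ in place of the opponent's actions. If at some time $m$ the sum $\sum_{t\le m}[A^k(i_t,j_t)-A^k(i_t,\hat\jmath_t)]$ exceeds $\eta n$ in absolute value for some $k\in K$, show it the true actions from then on.

LEMMA 8.1. *At every prior, $z(\sigma[\hat y,\eta])\ge z(\sigma)-\eta-1/n$. If $\|y-\hat y\|\le\eta/2$, the profit of $\sigma[\hat y,\eta]$ against $y$ is at least that of $\sigma$ against $\hat y$, minus $\eta+o(1)$. For fixed $\eta$, the $o(1)$ term is uniform as $n\to\infty$.*

PROOF. The opponent could generate the sequence shown to $\sigma$ himself, without knowing our type. The guarantee of $\sigma$ therefore applies to that sequence, and the true total payoff differs from the simulated total by at most $\eta n+1$.

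Against $y$, each summand has conditional mean at most $\eta/2$ in absolute value. By Azuma's inequality, the threshold is crossed with probability $o(1)$. If it is not crossed, the simulated play is a play of $\sigma$ against $\hat y$. □

Let $\sigma^\circ$ be a minimax strategy for $T$ rounds that ignores the opponent's actions. Number the rounds from 1. Under $\sigma^\circ$, let $p_t$ be the posterior after round $t$, and put

$$e_t(j)=E[A^k(i_t,j)\mid i_1,\dots,i_{t-1}].$$

Fix $\eta\in(0,1/4]$ and a finite $\eta/4$-net of $\Delta(J)$. Algorithm 1 applies the Ganzfried–Sandholm principle of risking expected gifts just once, treating the entire remainder of the game as the gamble.

**Algorithm 1** Collect, then disclose

> $N\leftarrow\lfloor\sqrt\eta\,T\rfloor$, $\ n\leftarrow T-N$, $\ G\leftarrow0$
> **for** $t=1$ to $N$ **do**
> &emsp;Follow $\sigma^\circ$ and observe $j_t$
> &emsp;$G\leftarrow G+e_t(j_t)-\min_je_t(j)$
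> **end for**
> $\hat y\leftarrow$ the point of the net nearest to the observed frequencies
> **if** $G\ge6\eta T$ and $\|p_N-p\|\le\eta$ **then**
> &emsp;$\sigma\leftarrow$ a $2\eta$-safe best response to $\hat y$ for $n$ rounds at prior $p$
> &emsp;Follow $\sigma[\hat y,\eta]$
> **else**
> &emsp;Continue with $\sigma^\circ$
> **end if**

THEOREM 8.2. *In a one-sided game with a guarded prior $p$, there are strategies $\sigma_T$, not depending on the model, with the following properties.*

(1) *Each $\sigma_T$ is an exact minimax strategy of the $T$-round game.*

(2) *Against every strict gift $y$, the profit of $\sigma_T$ converges to $F^*(p,y)$.*

*No sequence of $o(1)$-safe strategies earns more in the limit, even if it is designed for $y$.*

PROOF. *Safety.* Suppose $T\ge2/\eta$. Since $\sigma^\circ$ ignores the opponent, his best response to it is myopic. Thus

$$Tv_T(p)=\sum_tE\min_je_t(j). \tag{12}$$

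After round $N$, continuing with $\sigma^\circ$ guarantees the total

$$Z=E\Big[\sum_{t>N}\min_je_t(j)\ \Big|\ i_1,\dots,i_N\Big]\le nv_n(p_N).$$

If the algorithm switches, Lemma 8.1 and the Lipschitz bounds in $p$ show that it guarantees at least

$$n\,[v_n(p_N)-5\eta-1/n]\ \ge\ Z-6\eta T\ \ge\ Z-G.$$

Since $G\ge0$, the continuation guarantees at least $Z-G$ in either case. The first $N$ rounds earn $\sum_{t\le N}E\min_je_t(j)+EG$ in expectation. Adding these amounts and using (12) proves exact safety.

*The switch occurs.* Let $x_t$ be the conditional law of $i_t$ given our earlier actions, and put $\phi(p',x)=\min_jA^{p'}(x,j)\le c(p')$. The difference between $e_t(j)$ and $A^{p_{t-1}}(x_t,j)$ is at most the conditional expectation of $\|p_t-p_{t-1}\|$. Using (3), (12) and $v_T\ge c$, we obtain

$$\sum_t\big[c(p)-Ec(p_{t-1})\big]+\sum_tE\big[c(p_{t-1})-\phi(p_{t-1},x_t)\big]=O(\sqrt T).$$

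All terms are nonnegative, and those of the first sum are nondecreasing in $t$. Since $N\le T/2$, it follows that $Ec(p_N)\to c(p)$. Because $p$ is guarded, compactness gives $E\|p_N-p\|\to0$. By Jensen's inequality, the same holds uniformly for earlier rounds.

The second sum now gives $\sum_{t\le N}E[u(p)-\phi(p,x_t)]=o(T)$. By compactness, $\sum_{t\le N}E\operatorname{dist}(x_t,X^*)=o(T)$.

Against $y$, the conditional means of the increments of $G$ therefore sum to at least $Ng(y)$, minus an error that has expectation $o(T)$ and does not depend on $y$. By Azuma's inequality, with probability tending to one the algorithm switches and $\|\hat y-y\|\le\eta/2$. This holds uniformly over all $y$ with $g(y)\ge8\sqrt\eta$.

*Profit.* Write $F(\cdot\,;y)$ for the frontier against $y$ at prior $p$. Apply Lemma 8.1 to an $\eta/2$-safe best response to $y$, with the roles of $y$ and $\hat y$ exchanged. This gives $F(2\eta;\hat y)\ge F^*(p,y)-\eta$.

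The net is finite, so $F_n(2\eta;\hat y)$ converges uniformly on it. A second use of Lemma 8.1, together with $\|p_N-p\|\le\eta$, shows that the last $n$ rounds earn at least $F^*(p,y)-3\eta-o(1)$ on average. The overall profit is therefore at least

$$F^*(p,y)-\sqrt\eta-3\eta-o(1),$$

uniformly over the same models.

Now let $\eta=\eta_T$ tend to zero slowly enough that the error terms vanish, and use $\sigma^\circ$ for the finitely many small horizons. This gives the lower bound for every strict gift. The upper bound holds because the profit of any $o(1)$-safe sequence is eventually at most $F_T(\epsilon)$, for each $\epsilon>0$. □

## 9. THE EXAMPLE SOLVED

PROPOSITION 9.1. *In the game of Section 4.1,*

$$F(\epsilon)=\frac38+\frac{\sqrt\epsilon-\epsilon}2\qquad\text{for }0<\epsilon\le\frac14.$$

PROOF. Put $m=\max\{p,1-p\}$, so that $U=(1+\lambda)m/2$. Define

$$W(p,\lambda)=\max_{m\le r\le1}\Big[r-\frac{r^2}2+\lambda r(1-r)\Big],\qquad r_\lambda=\frac{1+\lambda}{1+2\lambda}.$$

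If $m\le r_\lambda$, then $W=(1+\lambda)r_\lambda/2\ge U$. If $m\ge r_\lambda$, then $W=m-m^2/2+\lambda c(p)\le U$, with equality at $m=r_\lambda$. Thus $W$ is concave in $p$ and satisfies (c).

Condition (a) holds because $r(1-r)\le c(p)$ for $r\ge m$. For (b), take $\mu=0$ if $m\le r_\lambda$, and otherwise take $\mu$ with $r_{\lambda-\mu}=m$.

By Lemma 6.1 and Theorem 6.3, $W=V$. In particular,

$$V(1/2,\alpha)-\frac\alpha4=\frac38+\frac1{8(1+2\alpha)}.$$

The minimum in (8) is attained at $1+2\alpha=1/(2\sqrt\epsilon)$, which gives the result. □

To obtain an exactly safe version, add a third column that always pays us $1/2$. This does not change $u$. Let the opponent use that column with probability $\gamma>0$ and mix equally between the others. His strategy is a strict gift, worth only $\gamma/4$ per round to a player who ignores the secret.

The function $b$ has not decreased, so (1) and (11) give $F^*\ge3/8$. By Theorem 8.2, exact minimax strategies earn at least $1/8$ per round above the value in the limit, however small $\gamma$ is.

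## 10. CONCLUSIONS AND FUTURE RESEARCH

We characterized the limiting tradeoff between guarantee and profit against stationary models in finite stochastic games with private types that have a limit value. For one-state games we gave a formula. In one-sided games a secret can impose a price per round on safety, and it can also make the equilibrium of the average game exploitable. At guarded priors, exact minimax strategies attain the optimal limiting profit against all strict gifts.

Several questions remain. We prove no rate of convergence in the horizon, and with several states we give no procedure for approximating the frontier to a prescribed accuracy. Algorithm 1 calls for a safe best response in the full remaining game, and we do not claim that it runs in polynomial time. Our exact-safety theorem does not cover private types on both sides or priors that are not guarded. It would also be valuable to treat opponents whose behavior depends on a hidden, changing state.
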